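# On the Limits of Statistical Query Hardness for Semiautomata: a Subgroup Growth Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Giapitzakis, Fountoulakis, Nichani and Lee constructed $N!$ nearly uncorrelated $N$-state semiautomata using $O(N^3\ln N)$ letters and words of length $O(N^2\ln N)$. They attributed the resulting Statistical Query hardness to the structure of the transitions. We determine how much structure is required. If the transition groups do not involve the alternating group $A_{m+1}$, such a family needs $\Omega(N/m)$ letters, whatever the word length. When $N$ is a power of $m$, we construct one with $O(N/m)$ letters and words of length $O(N\ln N)$. Solvable semiautomata need $(0.308\ldots-o(1))N$ letters, and this constant is optimal. These limits are part of a general characterization. For every class of permutation semiautomata closed under taking orbits and quotients, we show that the query complexity on long words equals a count of maximal subgroups, up to a polynomial factor. This holds at every level of accuracy, from barely beating a random guess to exact learning.

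## 1 Introduction

We consider the problem of predicting the final state of an unknown semiautomaton from a uniform initial state and a uniform word of length $T$ over $K$ letters. Giapitzakis et al. (2025) proved that this is hard in the Statistical Query (SQ) model. Their hard set consists of $N!$ semiautomata, any two of which agree with probability $1/N\pm1/N!$. They ask whether smaller alphabets or shorter words suffice, whether transitions other than transpositions or permutations help, and whether their lower bound is matched by algorithms.

**Motivation: how much structure does structural hardness need?** Exact learning is hard even for very simple transition groups. A cyclic counter together with one bit computes a hidden parity of the input. However, a learner that tracks the counter and guesses the bit is right half of the time. Agreement close to $1/N$ expresses something stronger: no part of the state can be predicted. The known family achieves this with the full symmetric group. It is natural to try to achieve it with solvable semiautomata, which constant-depth Transformers can simulate (Liu et al., 2023). We show that over a fixed alphabet this is impossible. In fact, forbidding any one finite group makes the SQ dimension polynomial.

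**Contributions.** Our general results concern classes of permutation semiautomata closed under taking orbits and quotients. To each such class we attach a *branching number*, which counts the ways of refining a small member of the class by one indivisible step. It determines the SQ dimension (Theorem 6.1) and the number of queries needed at each level of accuracy (Theorem 6.2), up to polynomial factors.

Evaluating the branching number gives the following values (Theorems 6.3–6.5).

| Transition groups | Fewest letters for SQ dimension $N!$ | Queries for weak learning | Queries for exact learning |
|---|---|---|---|
| Solvable | $(0.308\ldots+o(1))N$ | $N^{\Theta(K)}$ | $24^{(K-1)N/4}$ |
| Not involving $A_{m+1}$, $m\ge7$ | $\Theta(N/m)$ | $N^{\Theta(Km)}$ | $(m!)^{(K-1)N/m}$ |

The query counts are for permutation semiautomata with at most $N$ states and words of sufficiently large polynomial length. They hold up to a factor $N^{O(1)}$. The last column assumes that $4$, respectively $m$, divides $N$.

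The lower bounds on the alphabet hold for every $N$ and $T$, even if arbitrary non-permutation semiautomata are added to the class. They are attained for infinitely many $N$. The bound $\Theta(N/m)$ is attained with $T=O(N\ln N)$, which is within a factor $O(\ln K)$ of optimal. For $m=4$, this improves the alphabet size and the word length of the earlier family while making its transition groups solvable.

Our upper bounds count queries. They therefore limit every possible SQ lower bound, but they make no claim about running time.

**Organization.** Section 2 discusses earlier work and Section 3 fixes notation. Section 4 translates semiautomata into subgroups of a free group. Section 5 constructs hard sets for short words. Section 6 gives the characterization and its consequences. Full proofs are in the appendices.

## 2 Related work

### 2.1 Statistical queries and automata

The SQ model is due to Kearns (1998). SQ dimension and the hardness of parity are due to Blum et al. (1994). We pass from correlations to query lower bounds by the argument of Szörényi (2009).

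The closest work is that of Giapitzakis et al. (2025). We take from it the learning problem, the definition of correlation, and the idea of studying the walk of two semiautomata reading a common word. Wang et al. (2025) prove SQ hardness for a related composition task. Automata with a fixed start state are cryptographically hard to learn under the uniform distribution (Daniely and Vardi, 2021). Random automata are SQ-hard under adversarial distributions (Angluin et al., 2010), whereas Cheng (2026) learns random binary automata from uniform words in polynomial time. Rajaraman et al. (2026) study curricula for semiautomata. These works do not determine how SQ complexity depends on the transition group.

Gavaldà et al. (2006) classify learnability algebraically in models with membership and equivalence queries. Our learner maintains a subgroup that changes only logarithmically often, an idea familiar from the closure algorithm of Helmbold et al. (1992).

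### 2.2 Subgroup growth and expansion

Free prosolvable groups have polynomially many maximal subgroups of each index (Mann, 1996). Borovik et al. (1996) extended this to groups that omit a finite section. Counting maximal subgroups through primitive groups is the standard method of that literature, and Appendix E uses it together with the counting idea of Hall (1936). The constant $0.308\ldots$ is the reciprocal of the Pálfy–Wolf exponent, which also governs random generation of prosolvable groups (Lucchini et al., 2006). Our contribution is the two-sided connection with learning and the sharp tradeoffs that follow from it.

Section 5 combines the expanders of Kassabov (2007) and of Alon and Roichman (1994) with a greedy Gilbert–Varshamov code. Large separated families of unitary tuples were constructed by Pisier (2014).

## 3 Notation and preliminaries

Throughout, $N\ge2$, $T\ge1$, and the alphabet $\Sigma$ has $K\ge2$ letters. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. We put
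$$T_0=4K^2N^{10}.$$
We have not optimized this polynomial.

### 3.1 Abstract algebra

A group *involves* $G$ if $G$ is a quotient of one of its subgroups. The *core* of $M$ in $H$ is the kernel of the action of $H$ on $H/M$. This action is primitive exactly when $M$ is a maximal subgroup of $H$.

Let $F$ be the free group on $\Sigma$. Let $F_0$ be the kernel of the homomorphism $F\to\mathbb Z$ that sends every letter to $1$. We fix a letter $z$ and identify a word $a_1\dots a_T$ with $a_T\cdots a_1\in z^TF_0$. Appendix A states the published results that we use.

### 3.2 Semiautomata

A semiautomaton on a set $Q$ of $n$ states assigns a map $Q\to Q$ to each letter. We write $f(w,x)=wx$ for the state reached from $x$ on the word $w$. The matrix $P_w$ has entries $(P_w)_{y,x}=\mathbf 1[wx=y]$.

If every letter acts bijectively, we have a *permutation semiautomaton*, which is the same thing as an action of $F$ on $Q$. The image of $F$ is its *transition group*.

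### 3.3 The Statistical Query model

A query is a function $\phi(w,x,y)\in[-1,1]$. The oracle returns $\mathbb E\,\phi(w,x,wx)$ to within the tolerance $\tau$, where $(w,x)$ is uniform on $\Sigma^T\times Q$. The learner knows $Q$ and outputs a predictor, possibly randomized. Its *accuracy* is the probability of predicting $wx$.

Following Giapitzakis et al., the correlation of two semiautomata on $Q$ is
$$\chi(f,f')=\Pr[f(w,x)=f'(w,x)]-1/n.$$
We let $\mathrm{SQDim}_T(\mathcal C,N)$ be the largest $d$ such that $\mathcal C$ has $d$ members on a common set of $N$ states with pairwise $|\chi|\le1/d$.

For matrix-valued functions on $\Sigma^T$, define
$$\langle U,V\rangle=\tfrac1n\,\mathbb E_w\operatorname{Tr}\big(U(w)^\top V(w)\big).$$
Let $J$ be the matrix with all entries $1/n$. Then $\chi(f,f')=\langle P-J,P'-J\rangle$. A query has true value $\langle\Phi,P\rangle$, where $\Phi(w)_{y,x}=\phi(w,x,y)$ and $\|\Phi\|^2\le n$.

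If the Gram matrix of $u_1,\dots,u_d$ has absolute row sums at most $R$, its norm is at most $R$. Hence
$$\sum_i\langle\Phi,u_i\rangle^2\le R\,\|\Phi\|^2\qquad\text{for all }\Phi.\tag{1}$$

## 4 The learning problem and subgroup connections

A class $\mathcal C$ of permutation semiautomata is *hereditary* if it is closed under isomorphism, restriction to an orbit, and quotients by invariant partitions. Our main examples are the following.

- $\mathrm{Sol}$ consists of those whose transition group is solvable.
- For $m\ge4$, $\mathcal G_m$ consists of those whose transition group does not involve $A_{m+1}$.

We write $\mathcal C^+$ for $\mathcal C$ together with all non-permutation semiautomata.

**Definition 4.1 (Accuracy levels).** Let $1\le h\le N$ be an integer. A learner *reaches level $h$* on $\mathcal C$ if, for every target in $\mathcal C$ with $n\le N$ states and every valid oracle, with probability at least $1/2$ its accuracy is at least
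$$\frac{\min\{h+1,n\}-1/2}{n}.$$

Level $1$ asks for $3/2$ times the accuracy of a random guess, and we call it *weak learning*. At level $N$, our learner for long words is exact.

### 4.1 Modeling single semiautomata as subgroups

The orbit of a state with stabilizer $M\le F$ is isomorphic to $F/M$. Its quotients are the semiautomata $F/H$ with $H\ge M$. Let $\mathcal S$ be the set of stabilizers of states of members of a hereditary class $\mathcal C$. It is closed under conjugation and under passing to larger subgroups.

**Definition 4.2 (Branching number).** Set
$$\beta(N,h)=\max_{H\in\mathcal S,\ [F:H]\le h}\ \#\{M\in\mathcal S:\ M\text{ is maximal in }H,\ [F:M]\le N\}.$$
If this number is zero, we set $\beta(N,h)=1$ instead.

### 4.2 Modeling pairs of refinements

Fix $H\le F$ of index $j$. Let $\mathcal M$ be a set of maximal subgroups of $H$, all of index $n\le N$ in $F$. Each is the stabilizer of $1$ in an action on $[n]$, so
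$$|\mathcal M|\le(n!)^K\le e^{KN^2}.$$

Identify every $F/M$, $M\in\mathcal M$, with $Q=F/H\times[n/j]$ so that the natural map to $F/H$ is the first coordinate. Let $\Pi$ be the orthogonal projection that averages over the fibers of this map. It commutes with the transition matrices $P^M_w$ of $F/M$. We decompose
$$P^M_w=B(w)+u_M(w),\qquad B(w)=\Pi P^M_w,\qquad u_M(w)=(I-\Pi)P^M_w.\tag{2}$$
The term $B$ depends only on $H$. The next theorem shows that the remaining terms are almost all nearly orthogonal, with no assumption of randomness or expansion.

**Theorem 4.1 (Sparse correlations).** Let $T\ge T_0$. For each $M\in\mathcal M$, at most $N^{b+5}$ subgroups $M'\in\mathcal M$ satisfy $|\langle u_M,u_{M'}\rangle|>e^{-KN^2}$. Here $b$ is the absolute constant of Fact A.1.

*Proof outline.* A correlation that survives mixing forces two representations to share a constituent, after a twist by a root of unity that accounts for periodicity. By Frobenius reciprocity and maximality, a shared constituent determines the core of $M'$ in $H$. Only polynomially many maximal subgroups of index at most $N$ have a given core. See Appendix B. ∎

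## 5 Construction of the hard set

Let $m\ge3$, $r\ge1$, $N=m^r$ and $Q=[m]^r$. We regard a state as $r$ registers. The group $G=S_m\wr\mathbb Z_r$ acts by permuting the values in each register and rotating the registers.

**Definition 5.1 (Register family).** Let $\Lambda$ be a list of $\ell\le K/4$ elements of $G$. Put $k=\lfloor K/4\rfloor$, and fix a code in $S_m^{k\times r}$. Each codeword $(g_{a,i})$ defines a semiautomaton with three kinds of letters.

1. The *public* letters act as $\lfloor K/(4\ell)\rfloor$ copies of $\Lambda$.
2. The *private* letter $a\in[k]$ applies $g_{a,i}$ to register $i$, for every $i$.
3. The remaining letters act as the identity.

**Theorem 5.1.** For all $m\ge3$, $r\ge1$ and $K\ge C$, there is a register family with at least $N^{cKm}$ members such that, for every $T$, distinct members satisfy
$$|\chi|\le e^{-cT/r^2}.$$
If $K\ge C\ln N$, the right-hand side can be replaced by $e^{-cT}$.

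*Proof outline.* A function on $Q\times Q$ that the coupled walk barely contracts is almost invariant under the public letters. It is therefore close to a rotation-invariant function of the set of registers that agree. The distance of the code ensures that the private letters move every such function of mean zero. See Appendix C. ∎

## 6 Statistical Query hardness and its limits

### 6.1 General results

In this subsection $\mathcal C$ is any nonempty hereditary class. Both theorems are proved in Appendix D.

**Theorem 6.1 (SQ dimension).**

1. For every $T$,
$$\mathrm{SQDim}_T(\mathcal C^+,N)\le\min\big\{4N^2K^T,\ \ 4N^4\beta(N,1)+2K^2N^3\big\}.$$
2. If $T\ge T_0$ and $\mathcal S$ contains $p$ maximal subgroups of $F$ of index $N$, then $\mathrm{SQDim}_T(\mathcal C,N)\ge p/N^C$.

The term $2K^2N^3$ bounds the number of non-permutation members of any nearly uncorrelated family. Going beyond permutations therefore cannot substantially enlarge such a family.

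**Theorem 6.2 (Query complexity).** Let $1\le h\le N$.

1. If $T\ge T_0$ and $\tau\le1/(2N)$, every learner that reaches level $h$ makes at least $\tau^2\beta(N,h)/N^C-1$ queries.
2. If $T\ge T_0$, then $N^8\beta(N,h)$ queries of tolerance $1/(5N^3)$ suffice for accuracy $\min\{1,(h+1)/n\}$ on every target with $n\le N$ states.
3. For every $T$, level $h$ can be reached with $2N^3s(h)\beta(N,h)$ queries of tolerance $1/(5N^3)$. Here $s(h)$ is the number of members of $\mathcal S$ of index at most $h$.

*Proof outline.* For the lower bound, the oracle answers according to the common term $B$ in (2). For the upper bounds, the learner searches for a large quotient of the target. In part 2 it does so one maximal subgroup at a time. Words of a single length reveal only intersections with $F_0$, so false candidates can pass its tests. Testing whole conjugacy classes ensures that the accepted candidates still describe a true quotient. ∎

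### 6.2 The case of restricted transition groups

Theorems 6.3–6.5 are proved in Appendix E. The first determines how far the alphabet can be reduced.

**Theorem 6.3 (Alphabet versus structure).** Let $4\le m\le N$. For every $T$,
$$\mathrm{SQDim}_T(\mathcal G_m^+,N)\le N^{CKm}.$$
SQ dimension $N!$ requires both $K=\Omega(N/m)$ and $T\ge\ln(N!/(4N^2))/\ln K$. Conversely, if $N$ is a power of $m$, then $\mathcal G_m$ has SQ dimension at least $N!$ for some $K=O(N/m)$ and every $T\ge CN\ln N$.

Every finite group embeds in an alternating group. Over a fixed alphabet, forbidding any one finite group thus reduces the SQ dimension to $N^{O(1)}$.

For solvable groups we obtain the exact constant. Put
$$\alpha=1+\log_9\big(48\cdot24^{1/3}\big)=3.2439\ldots,\qquad 1/\alpha=0.308\ldots$$

**Theorem 6.4 (Solvable semiautomata).** If $\mathrm{SQDim}_T(\mathrm{Sol}^+,N)\ge N!$ for some $T$, then $K\ge(1/\alpha-o(1))N$. Along the sequence $N=9^{4^i}$, an alphabet of size $(1/\alpha+o(1))N$ gives $\mathrm{SQDim}_T(\mathrm{Sol},N)\ge N!$ for all $T\ge T_0$.

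The next theorem gives the cost of every accuracy level.

**Theorem 6.5 (Accuracy versus queries).** Let $4\le m\le N$ and $\mathcal C=\mathcal G_m$. When $m=4$, we also allow $\mathcal C=\mathrm{Sol}$. Put
$$h_*=\min\{h,N/m\},\qquad\Psi=Kmh_*\ln(N/h_*).$$

1. We have $e^{c\Psi}\le\beta(N,h)\le e^{C\Psi}$. For every $T$, level $h$ can be reached with $e^{C\Psi}$ queries of tolerance $1/(5N^3)$. For $T\ge T_0$ and $\tau\le1/(2N)$, it requires at least $\tau^2e^{c\Psi}/N^C-1$ queries.
2. Suppose that $m$ divides $N$, and that $m\ge7$ or $\mathcal C=\mathrm{Sol}$. Then
$$c\,(m!)^{(K-1)N/m}\le\beta(N,N)\le CN^2(m!)^{(K-1)N/m}.$$

The characterization also applies when the letters obey known relations. A profinite group is *positively finitely generated* if some finite number of independent Haar-random elements generate it topologically with positive probability.

**Corollary 6.6.** Fix a quotient $\Gamma$ of $F$, and let $T=T(N)\ge T_0$. The finite actions of $\Gamma$ are weakly learnable with polynomially many queries of inverse-polynomial tolerance if and only if the profinite completion of $\Gamma$ is positively finitely generated.

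*Proof.* By Theorem 6.2, weak learnability is equivalent to a polynomial bound on the number of maximal subgroups of $\Gamma$ of index at most $N$. Apply Fact A.7. ∎

## 7 Conclusion and future work

A nearly uncorrelated family of size $N!$ requires the alphabet size times the degree of the largest alternating group involved to be $\Omega(N)$, and this bound is attained. More generally, maximal subgroups determine the SQ complexity of every hereditary class on long words. Three questions remain.

1. **Running time.** Can solvable permutation semiautomata over a fixed alphabet be weakly learned in polynomial time?
2. **Short words.** Is there an equally precise characterization for every word length?
3. **General transition monoids.** Theorem 6.1 covers all semiautomata, but Theorem 6.2 covers only permutations. What replaces the branching number for monoids?

## References

- N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms* 5, 1994.
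- D. Angluin, D. Eisenstat, L. Kontorovich and L. Reyzin. Lower bounds on learning random structures with statistical queries. *ALT*, 2010.
- L. Babai, P. Cameron and P. Pálfy. On the orders of primitive groups with restricted nonabelian composition factors. *J. Algebra* 79, 1982.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Borovik, L. Pyber and A. Shalev. Maximal subgroups in finite and profinite groups. *Trans. AMS* 348, 1996.
- Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
- A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.
- J. Dixon. The probability of generating the symmetric group. *Math. Z.* 110, 1969.
- J. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.
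- R. Gavaldà, P. Tesson and D. Thérien. Learning expressions and programs over monoids. *Inform. and Comput.* 204, 2006.
- G. Giapitzakis, K. Fountoulakis, E. Nichani and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115, 2025.
- P. Hall. The Eulerian functions of a group. *Quart. J. Math.* 7, 1936.
- D. Helmbold, R. Sloan and M. Warmuth. Learning integer lattices. *SIAM J. Comput.* 21, 1992.
- A. Jaikin-Zapirain and L. Pyber. Random generation of finite and profinite groups and group enumeration. *Ann. of Math.* 173, 2011.
- M. Kassabov. Symmetric groups and expander graphs. *Invent. Math.* 170, 2007.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.
- M. Liebeck and A. Shalev. Simple groups, permutation groups, and probability. *J. AMS* 12, 1999.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Transformers learn shortcuts to automata. *ICLR*, 2023.
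- A. Lubotzky. The expected number of random elements to generate a finite group. *J. Algebra* 257, 2002.
- A. Lucchini, F. Menegazzo and M. Morigi. On the probability of generating prosoluble groups. *Israel J. Math.* 155, 2006.
- A. Mann. Positively finitely generated groups. *Forum Math.* 8, 1996.
- A. Mann and A. Shalev. Simple groups, maximal subgroups, and probabilistic aspects of profinite groups. *Israel J. Math.* 96, 1996.
- A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.
- P. Pálfy. A polynomial bound for the orders of primitive solvable groups. *J. Algebra* 77, 1982.
- G. Pisier. Quantum expanders and geometry of operator spaces. *J. Eur. Math. Soc.* 16, 2014.
- L. Pyber and A. Shalev. Asymptotic results for primitive permutation groups. *J. Algebra* 188, 1997.
- N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster and A. Krishnamurthy. Learning to reason with curriculum II: compositional generalization. arXiv:2606.27721, 2026.
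- B. Szörényi. Characterizing statistical query learning: simplified notions and proofs. *ALT*, 2009.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
- Z. Wang et al. Learning compositional functions with transformers from easy-to-hard data. *COLT*, 2025.
- T. Wolf. Solvable and nilpotent subgroups of $GL(n,q^m)$. *Canad. J. Math.* 34, 1982.

## A Abstract algebra background

Several of the following results depend on the classification of finite simple groups. In them, $t\ge2$.

**Fact A.1** (Pyber; see Lubotzky, 2002, Theorem 1.3). There is an absolute constant $b$ such that every finite group has at most $t^b$ maximal subgroups of index $t$ with trivial core.

**Fact A.2.** Up to conjugacy in $S_t$, there are at most $t^{C\ln t}$ primitive groups of degree $t$ (Pyber and Shalev, 1997). At most $t^{Ck}$ of them can be generated by $k$ elements (Jaikin-Zapirain and Pyber, 2011, Theorem 8.1).

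**Fact A.3.** Let $G$ be primitive of degree $t$.

- (a) If $m\ge4$ and $G$ does not involve $A_{m+1}$, then $|G|\le t^{Cm}$. Polynomial bounds are due to Babai et al. (1982). The linear exponent follows from the base size bound of Liebeck and Shalev (1999).
- (b) If $G$ is solvable, then $t$ is a prime power and $|G|\le24^{-1/3}t^\alpha$. Equality is attained for every $t=9^{4^i}$ (Pálfy, 1982; Wolf, 1982).
- (c) If $G$ does not contain $A_t$, then $|G|<3^t$ (Maróti, 2002).

**Fact A.4** (Dixon, 1969). Two uniform elements of $A_m$ generate it with probability tending to $1$. Two uniform elements of $S_m$ generate it with probability at least $c$.

**Fact A.5** (Kassabov, 2007). Every $S_m$ has a subset $Z$ of size at most $C$ such that, in every unitary representation, the distance from a vector $u$ to the invariant subspace is at most $C\max_{g\in Z}\|gu-u\|$.

**Fact A.6** (from matrix Bernstein; Tropp, 2015). Let $d\ge2$ and $\ell\ge C\ln d$. With positive probability, the average of $\ell$ independent copies of a random symmetric $d\times d$ contraction is within $1/2$ of its expectation in operator norm.

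**Fact A.7** (Mann and Shalev, 1996). A profinite group is positively finitely generated if and only if its number of open maximal subgroups of index $t$ is bounded by a polynomial in $t$.

We also use the following textbook facts. For those about permutation groups, see Dixon and Mortimer (1996).

- A subgroup of index $j$ in a free group of rank $k$ is free of rank $j(k-1)+1$.
- For $m\ge7$, $\operatorname{Aut}(A_m)=S_m$, and $A_m\wr\mathbb Z_r$ acts faithfully and primitively on $[m]^r$.
- For $m\ge5$, if $L_1,\dots,L_i$ are distinct normal subgroups with quotient $A_m$, the quotient by their intersection is $A_m^i$. No other normal subgroup with quotient $A_m$ contains that intersection.
- Being solvable, and not involving a given simple group, are both preserved by subgroups, quotients and extensions of finite groups.

## B Proof of Theorem 4.1

The walks in question can be periodic and non-reversible, so we first prove a suitable mixing bound. For an action of $F$ on a finite set $\Omega$, define
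$$(R_au)(ax)=u(x),\qquad\mathcal P=\frac1K\sum_{a\in\Sigma}R_a.$$
Let $E$ be the orthogonal projection onto the $F_0$-invariant functions. It commutes with each $R_a$ because $F_0$ is normal. Functions on $\Omega$ carry the Euclidean norm.

**Lemma B.1.** If $|\Omega|\le N^2$ and $T\ge T_0$, then $\|\mathcal P^T(I-E)\|\le e^{-KN^2}$.

*Proof.* Put $s=|\Omega|$. Form the undirected multigraph on $\Omega\times\{0,\dots,s\}$ with an edge between $(x,t)$ and $(ax,t+1)$ for each letter $a$. We first show that $(x,0)$ and $(y,0)$ are connected whenever $y\in F_0x$.

The group $F_0$ is generated by the elements $g_{i,a}=z^{-i-1}az^i$, for $i\in\mathbb Z$ and $a\in\Sigma$. Let $\pi_\ell$ be the partition of $\Omega$ into orbits of the subgroup generated by those with $0\le i<\ell$. These partitions become coarser as $\ell$ grows, so $\pi_{\ell+1}=\pi_\ell$ for some $\ell<s$.

The partition $\pi_{\ell+1}$ is the join of $\pi_1$ and $z^{-1}\pi_\ell$. Thus $z^{-1}\pi_\ell$ refines $\pi_\ell$. It has the same number of blocks, so the two are equal. Consequently $z^{-i}\pi_1$ refines $\pi_\ell$ for every $i\in\mathbb Z$, and $\pi_\ell$ is the partition into $F_0$-orbits. Finally, if $y=g_{i,a}x$ with $0\le i<s$, then $z^{i+1}y=az^ix$. This connects $(x,0)$ and $(y,0)$ through layer $i+1$, proving the claim.

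Now let $u$ be a real unit vector with $Eu=0$. Put $u_t=\mathcal P^tu$ and $\eta=1-\|u_s\|^2$. Since $u_{t+1}$ is the average of the vectors $R_au_t$,
$$\sum_{t<s}\sum_{a,x}\big(u_t(x)-u_{t+1}(ax)\big)^2=K\sum_{t<s}\big(\|u_t\|^2-\|u_{t+1}\|^2\big)=K\eta.$$
A simple path in the graph has at most $2s^2$ edges. Cauchy–Schwarz along such a path gives $(u(x)-u(y))^2\le2s^2K\eta$ for $y\in F_0x$.

Since $u$ has mean zero on each $F_0$-orbit, $u(x)^2\le2s^2K\eta$ for every $x$. Summing over $x$ gives $\eta\ge1/(2Ks^3)$. Therefore
$$\|\mathcal P^T(I-E)\|\le\exp\Big(-\frac{\lfloor T/s\rfloor}{4Ks^3}\Big)\le e^{-KN^2}.\qquad∎$$

*Proof of Theorem 4.1.* Write $P=P^M$, $P'=P^{M'}$ and $X=I-\Pi$. View $n\times n$ matrices as functions on $Q\times Q$, with $g\in F$ acting by $Y\mapsto P'_gYP_g^{-1}$. As $X$ is an orthogonal projection commuting with both actions,
$$\langle u_M,u_{M'}\rangle=\tfrac1n\operatorname{Tr}\big(X^\top\mathcal P^T(X)\big).\tag{3}$$
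We have $\operatorname{Tr}(X^\top X)\le n$. If $EX=0$, Lemma B.1 therefore bounds the absolute value of (3) by $e^{-KN^2}$. It remains to count the $M'$ with $EX\ne0$.

For such an $M'$, the space of $F_0$-invariant complex matrices satisfying $Y=XYX$ is nonzero, since it contains $EX$. All letters preserve this space and act on it in the same way. An eigenvector $Y\ne0$ satisfies
$$P'_aY=\zeta\,YP_a\qquad\text{for all }a\in\Sigma.$$
The number $\zeta$ is an eigenvalue of a permutation of $Q\times Q$. It is thus one of the at most $N^4$ roots of unity of order at most $N^2$.

Let $V_\zeta$ be the complex range of $X$, with each letter $a$ acting as $\zeta P_a$. Let $W$ be the representation of $H$ on the functions of sum zero on $H/M'$. The range of $X$ with the action $P'$ is $\operatorname{Ind}_H^FW$, and $Y$ is a nonzero homomorphism from $V_\zeta$ to it. All these representations have finite image. By Frobenius reciprocity, $V_\zeta|_H$ and $W$ share an irreducible constituent $\sigma$. For fixed $M$, there are at most $N^4\cdot N$ possibilities for $\sigma$.

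We claim that $\ker\sigma$ is the core of $M'$ in $H$. It contains the core. As a constituent of $W$, the representation $\sigma$ is nontrivial and has a nonzero $M'$-fixed vector. If $\ker\sigma$ were not contained in $M'$, maximality would give $H=M'\ker\sigma$. That vector would then be fixed by $H$, a contradiction.

Hence $M'/\ker\sigma$ is a maximal subgroup of the finite group $H/\ker\sigma$, with trivial core and index $n/j$. Fact A.1 leaves at most $N^b$ choices of $M'$ for each $\sigma$. ∎

## C Proof of Theorem 5.1

Let $G$ act diagonally on $Q\times Q$, and let $E_G$ be the projection onto the $G$-invariant functions.

**The public letters.** We find a list $\Lambda$ and a number $\rho\ge1$ such that
$$\|u-E_Gu\|^2\le\frac\rho\ell\sum_{g\in\Lambda}\|gu-u\|^2\qquad\text{for all }u\in\mathbb R^{Q\times Q}.\tag{4}$$

First let $\Lambda$ consist of the rotation $\gamma$ and the set $Z$ of Fact A.5 acting on the first register. Put $\varepsilon=\max_{g\in\Lambda}\|gu-u\|$, and let $E_1$ average over $S_m$ in that register. Then $\|\gamma E_1u-u\|\le C\varepsilon$. The operator $(\gamma E_1)^r$ averages over $S_m^r$, and by telescoping it moves $u$ by at most $Cr\varepsilon$. Averaging over rotations moves $u$ by at most $r\varepsilon$. The product of these two averages is $E_G$, so (4) holds with $\ell=O(1)$ and $\rho=O(r^2)$.

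If $K\ge C\ln N$, we instead take $\ell=O(\ln N)$ independent uniform elements of $G$. By Fact A.6, for some choice the average of $(g+g^{-1})/2$ over $\Lambda$ is within $1/2$ of $E_G$. Expanding the squares gives (4) with $\rho=1$.

**The code.** For $g\in S_m$ put $\theta(g)=(\operatorname{fix}(g)-1)/(m-1)$, where $\operatorname{fix}$ counts fixed points. If $|\theta(g)|>1/2$, then $g$ has at least $p=\lfloor(m+3)/2\rfloor\ge3$ fixed points. A uniform $g$ has this many with probability at most $1/p!$.

Say that two arrays in $S_m^{k\times r}$ *conflict* if $|\theta(g_{a,i}^{-1}g'_{a,i})|>1/2$ in at least half of the positions. An array conflicts with at most a fraction $2^{kr}(1/p!)^{kr/2}$ of all arrays. Greedy selection gives a code without conflicts of size at least
$$(p!/4)^{kr/2}\ge N^{cKm}.$$
For distinct codewords, the numbers $\theta_{a,i}=\theta(g_{a,i}^{-1}g'_{a,i})$ satisfy
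$$\frac1{kr}\sum_{a,i}|\theta_{a,i}|\le\frac34.\tag{5}$$

**The private letters.** Fix two distinct codewords, and let $R_a$ and $\mathcal P$ refer to their coupled action on $Q\times Q$. For $I\subseteq[r]$, let $\varphi_I$ be the unit vector proportional to
$$\prod_{i\in I}\big(\mathbf 1[x_i=y_i]-1/m\big).$$
These vectors form an orthonormal basis of the $S_m^r$-invariant functions. For a private letter $a$, computing register by register gives
$$\langle\varphi_{I'},R_a\varphi_I\rangle=\mathbf 1[I=I']\prod_{i\in I}\theta_{a,i}.$$

A $G$-invariant function $v$ of mean zero has the form $\sum_{I\ne\emptyset}v_I\varphi_I$, with coefficients invariant under rotation of $I$. Bound each product by the absolute value of one of its factors and average over rotations. This gives
$$\langle v,R_av\rangle\le\|v\|^2\cdot\frac1r\sum_i|\theta_{a,i}|.$$
By (5),
$$\frac1k\sum_{a\text{ private}}\|R_av-v\|^2\ge\frac12\|v\|^2.\tag{6}$$

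**Contraction.** Let $u$ be a unit vector of mean zero, and put $\eta=1-\|\mathcal Pu\|^2$. At least half of the letters act as the identity, so
$$\eta=\frac1{2K^2}\sum_{a,a'}\|R_au-R_{a'}u\|^2\ge\frac1{2K}\sum_a\|R_au-u\|^2.$$
There are at least $K/8$ public letters and at least $K/8$ private letters. Over either set, the average of $\|R_au-u\|^2$ is therefore at most $16\eta$.

Put $v=E_Gu$. By (4), $\|u-v\|\le4\sqrt{\rho\eta}$. By (6) and the triangle inequality,
$$\|v\|/\sqrt2\le4\sqrt\eta+2\|u-v\|\le12\sqrt{\rho\eta}.$$
Thus $1\le\|v\|+\|u-v\|\le21\sqrt{\rho\eta}$. So $\mathcal P$ has norm at most $e^{-1/(882\rho)}$ on functions of mean zero.

The computation in (3), applied to the mean-zero matrix $X=I-J$, now gives $|\chi|\le e^{-T/(882\rho)}$. The two choices of $\Lambda$ give the two claims. ∎

## D Proofs from Section 6.1

### D.1 Proof of Theorem 6.1

**Part 1.** Take $d$ semiautomata with pairwise $|\chi|\le1/d$, and let $u_1,\dots,u_d$ be their functions $P-J$. Their Gram matrix has absolute row sums at most $2$. Summing (1) over an orthonormal basis of a subspace $\mathcal W$ gives
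$$\sum_i\|\operatorname{proj}_{\mathcal W}u_i\|^2\le2\dim\mathcal W.\tag{7}$$
Since $\|u_i\|^2\ge1/2$, taking the whole space gives $d\le4N^2K^T$.

Next consider a non-permutation member $u$. Some letter $a$ omits some state $y$ from its image. Let $U_{a,y}(w)$ have ones in row $y$ if $w$ ends in $a$, and zeros everywhere else. Then $\|U_{a,y}\|^2=1/K$ and $\langle u,U_{a,y}\rangle=-1/(KN)$. The projection of $u$ onto the span of these $KN$ functions has squared norm at least $1/(KN^2)$. By (7), there are at most $2K^2N^3$ such members.

For the permutation members, let $\mathcal W$ be spanned by the constant functions and the functions $w\mapsto\mathbf 1[w\in gM]\,Y$. Here $Y$ is any matrix, $g\in F$, and $M\in\mathcal S$ is maximal in $F$ of index at most $N$. Then $\dim\mathcal W\le2N^3\beta(N,1)$.

Given a permutation member, choose an invariant partition with at least two blocks as follows. If the member is intransitive, take its orbits. Otherwise take the fibers of a primitive quotient. Let $\Pi$ average over the blocks.

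Each entry of $\Pi P_w$ is constant in the first case. In the second, it is a multiple of the indicator of a coset of a block stabilizer. Hence $U(w)=(\Pi-J)P_w$ lies in $\mathcal W$. Moreover,
$$\langle u,U\rangle=\|U\|^2=\operatorname{Tr}(\Pi-J)/N\ge1/N.$$
So the projection of $u$ has squared norm at least $1/N$. By (7), there are at most $4N^4\beta(N,1)$ permutation members.

**Part 2.** Apply Theorem 4.1 to these $p$ subgroups with $H=F$. Then $\Pi=J$, and the inner products in that theorem are the correlations $\chi$. Greedy selection gives at least $p/(N^{b+5}+1)$ members with pairwise $|\chi|\le e^{-KN^2}\le1/p$. ∎

### D.2 Proof of Theorem 6.2, part 1

The claim is vacuous if $\beta(N,h)=1$. Otherwise, choose $H$ attaining the branching number, of index $j\le h$. For some $n\le N$, it has a set $\mathcal M\subseteq\mathcal S$ of at least $\beta(N,h)/N$ maximal subgroups of index $n$ in $F$. Draw the target uniformly from $\mathcal M$, with states labeled as in Section 4.2.

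By Theorem 4.1, the Gram matrix of the $u_M$ has absolute row sums at most $2N^{b+5}$. Say that a query $\Phi$ *exposes* $M$ if $|\langle\Phi,u_M\rangle|\ge\tau$. By (1), one query exposes at most $2N^{b+6}/\tau^2$ targets.

Let the oracle answer $\langle\Phi,B\rangle$ whenever this is valid. Fix the coins of a learner making at most $q$ queries, and run it on these answers. This fixes its queries and its predictor. Regard the predictor as one further query $\Phi_{\rm out}$, whose columns are its output distributions.

If none of these queries exposes $M$, then the actual run on $M$ is the same. The entries of $B$ are at most $j/n$, so the accuracy is
$$\langle\Phi_{\rm out},B\rangle+\langle\Phi_{\rm out},u_M\rangle<\frac jn+\tau\le\frac{j+1/2}n.$$
Since $j+1\le\min\{h+1,n\}$, the learner fails on $M$. Averaging over its coins gives
$$\frac12\le\frac{2(q+1)N^{b+6}}{\tau^2|\mathcal M|},$$
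which is the required bound. ∎

### D.3 Proof of Theorem 6.2, part 2

The learner treats each initial state $x$ separately. Let $M$ be its unknown stabilizer.

**Testing a subgroup.** Given $L\le F$ of index at most $N$, consider the set
$$O_L=z^TF_0\cdot(x,L)\subseteq Q\times F/L.$$
The random pair $(wx,wL)$ always lies in $O_L$. By Lemma B.1, its law differs pointwise from the uniform law on $O_L$ by at most $e^{-KN^2}\le1/(2N^2)$. So each point of $O_L$ has probability at least $1/(2N^2)$.

For each $(y,gL)$, query the indicator that the initial state is $x$, the final state is $y$, and $wL=gL$. Its expectation is either zero or at least $1/(2N^3)$. Thus $N^2$ queries of tolerance $1/(5N^3)$ determine $O_L$.

*Accept* $L$ if, on $O_L$, the second coordinate is a function of the first. This happens exactly when $M\cap F_0\le L$.

**The search.** First test $F$, which is accepted. At all times, let $D$ be the intersection of $F_0$ with all accepted subgroups.

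In each round, go through all $H\in\mathcal S$ with $[F:H]\le h$ and $H\cap F_0=D$. For each such $H$, test all $F$-conjugates of those maximal subgroups of $H$ that lie in $\mathcal S$ and have index at most $N$ in $F$. Then update $D$. Stop when a round leaves $D$ unchanged.

**Number of queries.** We always have $M\cap F_0\le D$, so $[F_0:D]\le N$. There are therefore at most $1+\log_2N\le N$ rounds.

Any $H$ considered in a round has image $i\mathbb Z$ in $F/F_0$, for some $1\le i\le N$. Hence $H=\langle D,z^ig\rangle$ for some $g\in F_0$, and only the coset $gD$ matters. So a round considers at most $N^2$ subgroups $H$ and makes at most $N^3\beta(N,h)$ tests. Over all initial states, the number of queries is at most
$$N\cdot N^2\big(1+N^4\beta(N,h)\big)\le N^8\beta(N,h).$$

**Progress.** Between rounds, the set of tested subgroups is closed under conjugation. Since $M$ normalizes $M\cap F_0$, the set of accepted subgroups is closed under conjugation by $M$. Thus $M$ normalizes $D$. It follows that $H^*=DM$ is a subgroup, that $H^*\in\mathcal S$, and that
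$$H^*\cap F_0=D(M\cap F_0)=D.$$

Suppose that $H^*\ne M$ and $[F:H^*]\le h$. The next round then tests a maximal subgroup $L$ of $H^*$ containing $M$, and accepts it. This $L$ cannot contain $D$, since it would then contain $H^*$. So $D$ shrinks.

At termination we therefore have $H^*=M$ or $[F:H^*]\ge h+1$. In both cases,
$$|Dx|=[H^*:M]\le\max\{1,n/(h+1)\}.$$

**Prediction.** On input $(w,x)$, output a uniform element of
$$Y(w)=\{y:\ (y,wL)\in O_L\text{ for every accepted }L\}.$$
This set contains $wx$. If $y\in Y(w)$, the condition for $L=F$ gives $y=wgx$ for some $g\in F_0$. For every accepted $L$, both $(y,wL)$ and $(y,wgL)$ lie in $O_L$, so $g\in L$. Hence $g\in D$, and $Y(w)\subseteq wDx$. The prediction is correct with probability at least $\min\{1,(h+1)/n\}$. ∎

### D.4 Proof of Theorem 6.2, part 3

Let $\mathcal L$ consist of the members of $\mathcal S$ of index at most $h$, together with their maximal subgroups in $\mathcal S$ of index at most $N$ in $F$. Then $|\mathcal L|\le2s(h)\beta(N,h)$.

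Fix a state $x$ with stabilizer $M$, and take an unrefinable chain of subgroups from $F$ down to $M$. Let $L$ be its first term of index greater than $h$, or $M$ if there is none. Then $L\in\mathcal L$ and $[L:M]\le\max\{1,n/(h+1)\}$. The coset $wL$ leaves at most $[L:M]$ possibilities for $wx$. So some map $\psi:F/L\to Q$ satisfies
$$\Pr_w[\psi(wL)=wx]\ge\min\{1,(h+1)/n\}.$$

With $N^3|\mathcal L|$ queries, the learner estimates all probabilities $\Pr_w[wx=y,\ wL=gL]$ to within $N\tau$. This gives the accuracy of every pair $(L,\psi)$ at every $x$ to within $N^2\tau=1/(5N)$. Choosing the best estimated pair for each $x$ loses at most $2/(5N)<1/(2n)$. ∎

## E Proofs from Section 6.2

We first count maximal subgroups. Call a finite group *admissible* if it satisfies the restriction defining the class, that is, if it is solvable or does not involve $A_{m+1}$, respectively.

### E.1 Upper bounds on the branching number

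Let $H\in\mathcal S$ have index $j$. It is free of rank $k=j(K-1)+1\le jK$. If $M\in\mathcal S$ is maximal of index $t$ in $H$, then $H$ acts on $H/M$ as an admissible, $k$-generated primitive group. The number of such $M$ is at most
$$t\sum_G|G|^{k-1},\tag{8}$$
where $G$ runs over representatives of the conjugacy classes of such groups in $S_t$.

Indeed, $M$ is specified by an epimorphism $H\to G$ and a point. There are at most $t|G|^k$ such pairs. The group $G$ acts on them, by conjugating the map and moving the point, without changing $M$. This action is free, because a central element of a transitive group that fixes a point is trivial.

Apply Facts A.2 and A.3(a), together with $|G|\le t^t$, and sum over $2\le t\le N/j$. This gives
$$\ln\beta(N,h)\le CK\max_{1\le j\le h}\ \min\{jm,N\}\ln(N/j).\tag{9}$$
The expression being maximized increases for $j\le N/m$, because $m>e$. It decreases for $j\ge N/m$. For $m\le N$, we conclude that
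$$\ln\beta(N,h)\le C\Psi.\tag{10}$$

Using (9) with $h$ in place of $N$ also gives $\ln\beta(h,h)\le CKh\ln m$ for every $h\ge2$. Every proper subgroup in $\mathcal S$ is maximal in another member of $\mathcal S$ of at most half its index. Hence $s(h)\le1+s(\lfloor h/2\rfloor)\beta(h,h)$. Iterating gives
$$\ln s(h)\le CKh\ln m\le C\Psi.\tag{11}$$

### E.2 Lower bounds on the branching number

Put $j=\lfloor h_*\rfloor$ and $t=N/j\ge m$. Choose a normal subgroup $H$ with $F/H\cong\mathbb Z_j$. Its rank $k$ satisfies $k-1=j(K-1)\ge Kh_*/4$.

Suppose that $H$ acts on $H/M$ as an admissible group $G$. The transition group of $F/M$ then has a normal subgroup that embeds in $G^j$, with cyclic quotient. Hence $M\in\mathcal S$. To prove
$$\ln\beta(N,h)\ge c\Psi,\tag{12}$$
it therefore suffices to find $t^{cm(k-1)}$ such maximal subgroups of index at most $t$ in $H$. Let $m_0\ge7$ be a large absolute constant.

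**The case $m<m_0$, including $\mathrm{Sol}$.** By Bertrand's postulate there is a prime $p\in(t/2,t]$. The group $H$ has $(p^k-1)/(p-1)\ge t^{(k-1)/2}$ normal subgroups of index $p$.

**The case $m\ge m_0$.** Choose $r$, equal to $1$ or a prime, with $\frac12\log_mt<r\le\log_mt$. Choose $H'\trianglelefteq H$ with $H/H'\cong\mathbb Z_r$. It is free of rank $r(k-1)+1$. Let $\mathcal N$ be the set of kernels of epimorphisms $H'\to A_m$. By Fact A.4 and $|\operatorname{Aut}(A_m)|=m!$,
$$|\mathcal N|\ge\tfrac14(m!/2)^{r(k-1)}.$$

The group $H$ acts on $\mathcal N$ by conjugation, with orbits of size $1$ or $r$. Each orbit gives a primitive action of $H$ as follows.

- For an orbit $\{L\}$, conjugation on $H'/L$ gives a homomorphism $H\to S_m$ whose image contains $A_m$. We use its action on $[m]$.
- For an orbit of size $r>1$ with intersection $L^*$, the wreath product embedding places $H/L^*$ in $A_m\wr\mathbb Z_r$. Since $H'/L^*\cong A_m^r$, comparing orders shows that this embedding is onto. We use the action on $[m]^r$.

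In both cases the image is admissible and the degree is at most $t$. The kernel meets $H'$ in the intersection of the orbit, and that intersection determines the orbit. Distinct orbits therefore give point stabilizers with distinct cores. The number of maximal subgroups obtained is at least
$$|\mathcal N|/r\ge(m!/8)^{r(k-1)}\ge m^{mr(k-1)/2}\ge t^{m(k-1)/4}.$$
This proves (12).

### E.3 Proof of Theorem 6.3

By (10), $\beta(N,1)\le N^{CKm}$. Theorem 6.1(1) gives the bound on the SQ dimension and both necessary conditions.

For the converse, write $N=m^r$ and take $K=\lceil C'N/m\rceil$ for a large constant $C'$. The family of Theorem 5.1 has at least $N^N\ge N!$ members. It lies in $\mathcal G_m$, because $S_m\wr\mathbb Z_r$ does not involve $A_{m+1}$. For $m=4$ it lies in $\mathrm{Sol}$.

Either $r\le2$, or $K\ge C'\sqrt N\ge C\ln N$. In both cases the correlations are at most $e^{-cT}$ in absolute value. This is at most $1/N!$ for $T\ge CN\ln N$. ∎

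### E.4 Proof of Theorem 6.4

By (8) and Facts A.2 and A.3(b), the class $\mathrm{Sol}$ has $\beta(N,1)\le e^{O(\ln^2N)}N^{\alpha K}$. Theorem 6.1(1) gives a bound of the same form for the SQ dimension of $\mathrm{Sol}^+$. Since $\ln N!=(1-o(1))N\ln N$, the lower bound on $K$ follows.

For $N=9^{4^i}$, take a primitive solvable group $G$ of degree $N$ and order $24^{-1/3}N^\alpha$. It has a generating set of size $\ell\le\log_2|G|=O(\ln N)$. Send the first $\ell$ letters to these generators and the other letters to arbitrary elements of $G$.

The resulting $|G|^{K-\ell}$ epimorphisms have distinct kernels, since two with the same kernel differ by an automorphism fixing the generators. Their point stabilizers are therefore distinct maximal subgroups of index $N$. By Theorem 6.1(2), the SQ dimension is at least $|G|^{K-\ell}/N^C$. This reaches $N!$ at $K=(1/\alpha+o(1))N$. ∎

### E.5 Proof of Theorem 6.5

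Part 1 follows from (10), (11), (12) and Theorem 6.2. Polynomial factors in the upper bound are absorbed because $\Psi\ge Km\ln N$.

For the lower bound in part 2, take $H$ as in Appendix E.2 with $j=N/m$. By Fact A.4, there are at least $c(m!)^k$ epimorphisms $H\to S_m$. At most $(m-1)!$ of them give the same stabilizer of the point $1$. Hence
$$\beta(N,N)\ge c\,(m!)^{k-1}=c\,(m!)^{(K-1)N/m}.$$

For the upper bound, put $\mu=(m!)^{1/m}$. We claim that every admissible primitive group $G$ of degree $t$ has $|G|^{1/t}\le\mu$. We also claim that $|G|^{1/t}\le0.95\mu$, unless $G\ge A_t$ or $t$ is below an absolute constant.

- Let $m\ge7$. If $G\ge A_t$, then $t\le m$, and $(t!)^{1/t}$ is increasing in $t$. Otherwise Fact A.3(c) gives $|G|^{1/t}<3<0.95\,(7!)^{1/7}$.
- Let $G$ be solvable, so that $\mu=24^{1/4}$. For $t\le4$ we have $t!\le24^{t/4}$. For $t=5$ we have $|G|\le20$, and degree $6$ does not occur. For $t\ge7$, Fact A.3(b) gives $|G|\le24^{-1/3}t^\alpha\le24^{t/4}$. It also gives $|G|^{1/t}\to1$.

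Now use (8) with $k-1\le(K-1)N/t$, and count conjugacy classes by Fact A.2. Since $(K-1)N\ge t$,
$$\beta(N,N)\le\mu^{(K-1)N}\sum_{t=2}^Nt\,\big(C+t^{C\ln t}\,0.95^{\,t}\big)\le CN^2\,(m!)^{(K-1)N/m}.\qquad∎$$
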